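# How Many Features Can Vanish at Random from a Known Incoherent Row Space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction with unpredictable feature evolution, the old features of a stream vanish one by one, and the incomplete rows are filled in before the old model is reused. Suppose that the rows lie exactly in a known $r$-dimensional subspace of $\mathbb R^d$ with coherence at most $\mu$, and that features vanish in uniformly random order. The guarantee of Hou, Zhang and Zhou applies only when the redundancy $k=d/(\mu r)$ is at least logarithmic. In this paper, we determine how many features can vanish before exact completion becomes impossible in the worst case, for every $k>1$ and every failure probability $\delta\le1/2$. Write $k=a+\varepsilon$ with $a$ an integer and $0<\varepsilon\le1$, and let $L=\min\{r,k/\varepsilon\}$. Up to absolute constant factors, the answer is
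$$a+d\cdot\min\Big\{(\delta/r)^{1/(a+1)},\ \big(\delta/(rL)\big)^{1/(2a)}\Big\}.$$
We construct row spaces on which no method does better, and we prove that least squares attains this limit. For fixed $k$ and $\delta$, the exponent of $r$ is governed by $\lceil k\rceil$, whereas matrix Chernoff bounds give $k$. For fixed $k$, convergent $\mu$ and $r\to\infty$, we also find the exact limit of the worst-case failure probability.

## I. Introduction

Many data streams are produced by devices that wear out. In an ecosystem monitored by sensors, for example, each sensor supplies one feature, and that feature is lost for good when the sensor fails. Feature Evolvable Streaming Learning (FESL) [2] carries a model from the old sensors to their replacements through an overlapping period in which both sets report.

Old sensors, however, keep failing during this period. Hou, Zhang and Zhou [1] study this situation under the name *Prediction with Unpredictable Feature Evolution* (PUFE). They learn the row space from earlier data and complete each of the $b$ overlapping rows by least squares. Their Theorem 1 guarantees exact completion with probability $1-\delta$ if at least $7\mu r\ln(rb/\delta)$ features survive, where $r$ is the rank and $\mu$ is the coherence.

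With $d$ old features, this condition can hold only if the *redundancy* $k=d/(\mu r)$ is at least $7\ln(rb/\delta)$. The RFID data of [1] have $d=78$ and $b=40$, so at $\delta=0.05$ the condition fails for every $r\ge2$ before a single sensor is lost. At such redundancies, the useful question is how many features may vanish.

Two standard tools address this question. For fixed $k$ and $\delta$, the matrix Chernoff inequality [3] permits order $dr^{-1/k}$ losses. The coupon-collector example [4], with its block size rounded up, forbids more than order $dr^{-1/\lceil k\rceil}$. These bounds differ by a power of $r$ unless $k$ is an integer.

In this paper, we close the gap and find that neither bound is tight in general. For instance, if $\mu=1$ and $d=2r+\lceil r^{1/3}\rceil$, the two bounds are $r^{1/2}$ and $r^{2/3}$, while the answer is $r^{7/12}$. We work throughout in the completion model of [1], with an exactly known row space and a uniformly random order of vanishing, and we assume $k>1$. Our contributions are as follows:

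1. We construct hard row spaces for every such $d$, $r$ and $\mu$. When $k$ is just above an integer, they can fail polynomially earlier than the coupon-collector example.
2. We prove a matching guarantee for the least-squares step of PUFE, together with a bound on its conditioning.
3. We deduce the worst-case number of features that can vanish, up to absolute constant factors, for all $\delta\le1/2$.
4. We find the exact limiting failure probability when $k$ is fixed, $\mu$ converges and $r\to\infty$.

Section II sets up the problem and Section III states the bounds. Section IV discusses related works, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Framework

The complete rows seen before the overlapping period form a matrix $A$. Its row space $\mathcal V\subseteq\mathbb R^d$ has dimension $r\ge1$. Let $V\in\mathbb R^{d\times r}$ be an orthonormal basis of $\mathcal V$, and put $P=VV^\top$ and $Q=I-P$. The numbers $P_{ii}$ are the *leverages* of $\mathcal V$. We call $\mathcal V$ *$\mu$-incoherent* if they are all at most $\mu r/d=1/k$. We assume $1\le\mu<d/r$ and write
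$$m=\lceil k\rceil,\qquad a=m-1,\qquad \varepsilon=k-a,\qquad L=\min\{r,k/\varepsilon\}.$$
Thus $a\ge1$, $m\le 2a$ and $d\ge kr$. The overlapping period proceeds as follows:

- The learner knows $\mathcal V$ and receives the rows of a matrix $M$ one at a time. Every row lies in $\mathcal V$.
- Features vanish in uniformly random order and never return. The last row lacks a uniformly random set $X_n$ of $n$ features.
- The learner must recover $M$ exactly from its observed entries.

For $X\subseteq[d]$ with complement $\Omega$, let $\lambda(X)$ be the largest eigenvalue of the principal submatrix $P_{XX}$, with $\lambda(\emptyset)=0$. Let $V_\Omega$ consist of the rows of $V$ indexed by $\Omega$. Then
$$\lambda_{\min}(V_\Omega^\top V_\Omega)=1-\lambda(X).\tag{1}$$
If $x_1,\dots,x_t$ are orthonormal vectors supported in $X$, then
$$\sum_{i=1}^t x_i^\top Px_i\le\operatorname{tr}P_{XX}\le\min\{r,|X|/k\}.\tag{2}$$

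We call $X$ *fatal* if it contains the support of a nonzero vector of $\mathcal V$, or equivalently if $\lambda(X)=1$. By (2), a fatal set has at least $m$ elements.

This notion decides whether completion is possible. If $X_n$ is not fatal, the rule $x=V(V_\Omega^\top V_\Omega)^{-1}V_\Omega^\top x_\Omega$ of [1] recovers the last row. It also recovers all earlier rows, since their missing sets lie inside $X_n$.

Conversely, draw the rows of $M$ as standard Gaussian vectors in $\mathcal V$, independently of each other and of all other data. If $X_n$ is fatal, the conditional law of the last row given the observations has no atoms. Every method, randomized or not, then fails almost surely.

The minimax failure probability is therefore
$$F(n)=\max_{\mathcal V}\ \Pr\{X_n\text{ is fatal}\},$$
where the maximum is over all $\mu$-incoherent $r$-dimensional subspaces. Our goal is to determine
$$n^*(\delta)=\max\{n:F(n)\le\delta\}.$$

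## III. The Proposed Bounds

Both the lower and the upper bound are expressed through the function
$$\Psi(q)=\max\{rq^{m},\ rLq^{2a}\}.$$

### A. Construct Hard Row Spaces

All our examples are built from one component. Think of $t+1$ physical quantities tied by a single conservation law. One quantity is measured by $c$ sensors, and each of the others by $a$ sensors. If one quantity loses all its sensors, the law restores it. If two do, it cannot.

Formally, let $t\ge1$ and $1\le c\le a$ be integers. Split $at+c$ coordinates into a group $B_0$ of size $c$ and groups $B_1,\dots,B_t$ of size $a$. Let $e_l$ be the indicator vector of $B_l$, scaled to unit length. Define
$$w_l=\Big(1-\frac{t|B_l|}{at+c}\Big)^{1/2},\qquad \Gamma(t,c)=\Big\{\sum_{l=0}^ty_le_l:\ \sum_{l=0}^tw_ly_l=0\Big\}.$$
We place copies of $\Gamma(t,c)$ on disjoint coordinates. We then add generic directions and rescale the coordinates, so that the dimension is exactly $r$ and the coherence is at most $\mu$. This gives the following lower bound.

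**Theorem 1.** *Assume $k>1$ and $4a\le n\le d$, and let $\psi=\Psi(n/(60d))$. There is a $\mu$-incoherent $r$-dimensional row space on which, for Gaussian rows, every completion method fails with probability at least*
$$\frac{4\psi}{4+5\psi}.$$

**Remark 1.** The component $\Gamma(1,1)$ is the coupon-collector block of size $m$, and it gives the first term of $\Psi$. The second term comes from $\Gamma(t,a)$ with $t$ of order $L$. Its smallest fatal sets have $2a$ elements, but there are order $L$ of them per dimension.

The coherence in [1] also constrains the column space of $A$. This does not affect the theorem, because that space can be chosen with coherence one (Lemma 2 with $\mathcal W=\{0\}$).

### B. Match the Lower Bound by Least Squares

The next theorem shows that no row space is substantially harder than these.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Assume $k>1$, let $\mathcal V$ be $\mu$-incoherent, and let $\Omega=[d]\setminus X_n$. With probability at least $1-\Psi(Cn/d)$,*
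$$\lambda_{\min}(V_\Omega^\top V_\Omega)\ge\frac{\varepsilon}{16k^2}.$$
*On this event, least squares recovers every row of $M$ exactly.*

**Remark 2.** On the same event, an error vector in the observed entries of a row is amplified in norm by a factor of at most $4k/\sqrt\varepsilon$.

The integer exponents have a simple source. If features vanish independently at rate $q$, the expectation of a smooth spectral statistic of $P_{XX}$ is a polynomial in $q$. We bound its derivatives by a multiple of $r$ that does not depend on $d$ or $\mathcal V$. Its first nonzero Taylor term, which has an integer exponent, then controls it uniformly over all row spaces.

### C. Count the Features That Can Vanish

Combining the two theorems gives our main result.

**Corollary 1.** *For all $d$, $r$, $1\le\mu<d/r$ and $0<\delta\le1/2$,*
$$n^*(\delta)=\Theta\left(a+d\cdot\min\Big\{\Big(\frac\delta r\Big)^{1/m},\ \Big(\frac{\delta}{rL}\Big)^{1/(2a)}\Big\}\right),$$
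*with absolute implied constants.*

**Remark 3.** For fixed $k$ and $\delta$, this is $\Theta(dr^{-1/\lceil k\rceil})$. Applying the matrix Chernoff inequality [3, Theorem 2.2] to the vanished rows of $V$ gives only $F(n)\le r(en/d)^k$. For every fixed non-integer $k$, that guarantee therefore loses a power of $r$.

**Remark 4.** When $k\ge\ln(r/\delta)$, the corollary says only that $n^*=\Theta(d)$, and the number $s=d-n$ of survivors is more informative. Standard arguments handle large $k$. The lower tail in [3, Theorem 2.2], with its deviation parameter tending to one, gives $F(n)\le re^{-s/(\mu r)}$. Hence the factor $7$ and the term $\ln b$ in [1] can be removed.

The remaining constant is sharp when $r\to\infty$ and $k/\ln r\to\infty$. Indeed, the block example in Appendix A gives $F(n)\ge\zeta/(1+\zeta)$ with $\zeta\ge\frac r3(1-\frac{s}{d-a})^m$. This quantity $\zeta$ tends to infinity if $s\le(1-\gamma)\mu r\ln r$ for a fixed $\gamma>0$.

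### D. Find the Exact Constant

For fixed redundancy, we can remove the constant factors as well. Let $j=\lfloor1/\varepsilon\rfloor$. Put $\omega=1$ if $a\ge2$, and $\omega=(j+1)/2$ if $a=1$.

**Theorem 3.** *Fix $k>1$. Let $r\to\infty$ with $\mu=d/(kr)\to\mu_0\in[1,\infty)$ and $r(n/d)^m\to\tau\in(0,\infty)$. Then*
$$F(n)\to1-e^{-\alpha\tau},\qquad\text{where}\quad \alpha=\omega\min\Big\{1,\ \frac{\mu_0kj}{aj+1}\Big\}.$$

**Remark 5.** The limit is attained by copies of $\Gamma(j,1)$. Since $F$ is monotone, for fixed $\delta\in(0,1)$ we get
$$n^*(\delta)=(1+o(1))\,d\left(\frac{-\ln(1-\delta)}{\alpha r}\right)^{1/m}.$$
Thus $\lceil k\rceil$ sets the exponent, and a second rounding, $\lfloor1/\varepsilon\rfloor$, enters the constant.

## IV. Related Works

Table I lists the closest lines of work.

**Table I. Earlier work by topic.**

| Topic | Works |
|---|---|
| Evolving features | PUFE [1] (closest), FESL [2] |
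| Sampling from incoherent subspaces | upper bounds [3], [5], [6], [7]; lower bounds [4], [7], [8] |
| Reliability of networks and matroids | [9], [10] |
| Proof techniques | scaling [11], [12]; polynomial method [13], [14] |

Our model and the least-squares rule are those of PUFE [1], whose proof already notes that the last row is the critical one. We study only its completion step and make no claim about its ensemble step.

Random row samples of an incoherent basis are analyzed by Vershynin [5], Tropp [3], and Ipsen and Wentworth [6]. Balcan and Zhang [7] obtain the rate $\mu r\log(r/\delta)$ per column for online completion, with a matching lower bound. The standard hard example, due to Candès and Tao [4], has basis vectors with disjoint supports, and such vectors are also used in the recent work [8]. Candès and Tao take $d/(\mu r)$ to be an integer. This is harmless when few entries are observed. When few entries are missing, our results show that the fractional part changes the answer by a power of $r$, and that disjoint blocks need not be the worst case.

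In matroid language, we ask when a random subset contains a basis. Karger [10] studies this question through the number of disjoint bases, an integer parameter that does not register $\varepsilon$. The matroid of $\Gamma(t,a)$ is that of a cycle with $a$-fold edges, the classical extremal network of Lomonosov and Polesskii [9]. We borrow this pattern. What we add is its realization at a prescribed rank and coherence, and the proof that the family $\Gamma(t,c)$ is worst possible in the senses of Corollary 1 and Theorem 3.

Our rescaling step is the argument of Barthe [11] and Forster [12]. Our Lemma 3 adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [14]. They expand spectral statistics in the inverse dimension, and they find a staircase of tail exponents for random regular graphs. Earlier, Bourgain and Tzafriri [13] applied polynomial inequalities in the sampling rate to random principal submatrices. To our knowledge, the matching bounds and the limit law for non-integer redundancy are new.

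## V. Examples

Take $\mu=1$, so that all leverages are equal. Write $d=ar+\Delta$ with $1\le\Delta\le r$. For fixed $a$ and $\delta\le 1/2$, Corollary 1 reads
$$n^*=\Theta\Big(\min\big\{r^{1-1/(a+1)},\ r^{1-1/a}\Delta^{1/(2a)}\big\}\Big).$$
Table II compares this with the two standard bounds. For non-integer $k$, the block example needs Lemma 2 to reach rank $r$.

**Table II. Order of the number of features that can vanish ($\mu=1$, fixed $\delta$).**

| $d$ | Guaranteed by matrix Chernoff | Limit from blocks | True order |
|---|---|---|---|
| $r+r^{1/2}$ | $1$ | $r^{1/2}$ | $r^{1/4}$ |
| $3r/2$ | $r^{1/3}$ | $r^{1/2}$ | $r^{1/2}$ |
| $2r$ | $r^{1/2}$ | $r^{1/2}$ | $r^{1/2}$ |
| $2r+r^{1/3}$ | $r^{1/2}$ | $r^{2/3}$ | $r^{7/12}$ |
| $2r+r^{2/3}$ | $r^{1/2}$ | $r^{2/3}$ | $r^{2/3}$ |
| $5r/2$ | $r^{3/5}$ | $r^{2/3}$ | $r^{2/3}$ |
| $3r$ | $r^{2/3}$ | $r^{2/3}$ | $r^{2/3}$ |

Going from $2r$ to $3r$ sensors raises the worst-case tolerance from order $r^{1/2}$ to order $r^{2/3}$. The first $r^{2/3}$ extra sensors already give this whole gain, up to a constant factor.

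Theorem 3 shows finer jumps. With $\mu=1$, we have $\alpha=1$ at $k=5/2$, but $\alpha=k/3$ for $5/2<k\le3$.

## VI. Conclusion

We have determined, up to absolute constants, how many randomly vanishing features the completion step of PUFE can withstand on a known incoherent row space with redundancy above one. Least squares attains the limit, and one family of examples shows that no method can pass it. For fixed redundancy and convergent coherence, the same family gives the exact asymptotic constant.

We have not found the exact constant when $k$ approaches an integer from above as $r$ grows. Sensors with unequal failure rates and approximately known row spaces also remain open.

## Appendix

### A. Proof of Theorem 1

We need two lemmas. The first records the properties of our component.

**Lemma 1.** *The space $\Gamma(t,c)$ has dimension $t$, and the union of any two groups is fatal for it. All its leverages equal $t/(at+c)$, which is at most $1/k$ exactly when $t\varepsilon\le c$.*

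*Proof.* Each $w_l$ is positive, and $\sum_lw_l^2=(t+1)-t=1$. So the space has dimension $t$, and its projection is $\sum_le_le_l^\top-ww^\top$ with $w=\sum_lw_le_l$. On $B_l$, the diagonal entries are $(1-w_l^2)/|B_l|=t/(at+c)$. The nonzero vector $w_{l'}e_l-w_le_{l'}$ lies in the space and is supported in $B_l\cup B_{l'}$. Finally, $kt\le at+c$ is equivalent to $t\varepsilon\le c$. ∎

The second lemma raises the dimension while keeping all fatal sets.

**Lemma 2.** *Let $k>1$ and $d\ge kr$. Let $\mathcal W\subseteq\mathbb R^d$ have dimension $r_0\le r$, and suppose that its nonzero leverages have a common value at most $1/k$. There is an $r$-dimensional space $\mathcal V$ with all leverages at most $1/k$ such that every set fatal for $\mathcal W$ is fatal for $\mathcal V$.*

*Proof.* We may assume $r_0<r$. First suppose that all leverages $\ell_i^0$ of $\mathcal W$ are strictly below $1/k$. This includes $\mathcal W=\{0\}$. Put
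$$\ell_i=\ell_i^0+\frac{r-r_0}{d/k-r_0}\Big(\frac1k-\ell_i^0\Big).$$
Then $\ell_i^0<\ell_i\le1/k<1$ and $\sum_i\ell_i=r$. Write $\ell(Y)=\sum_{i\in Y}\ell_i$, and similarly for $\ell^0$.

Append $r-r_0$ independent Gaussian columns to an orthonormal basis $W$ of $\mathcal W$. Almost surely, the resulting matrix $H$ satisfies
$$\operatorname{rank}H_Y=\min\{|Y|,\ \operatorname{rank}W_Y+r-r_0\}\qquad\text{for all }Y\subseteq[d].$$
Fix such an $H$. If $Y$ is nonempty and proper, then $\ell(Y)<|Y|$ and
$$\ell(Y)<\ell^0(Y)+r-r_0\le\operatorname{rank}W_Y+r-r_0.$$
Hence there is $\gamma>0$ with $\operatorname{rank}H_Y\ge\ell(Y)+\gamma$ for all such $Y$.

For $y\in\mathbb R^d$, define
$$\Phi(y)=\ln\det\big(H^\top\operatorname{diag}(e^{y_i})H\big)-\langle\ell,y\rangle.$$
This function is unchanged when a constant is added to all $y_i$. Choose a row basis $B$ of $H$ greedily, in decreasing order of $y_i$. Then $|B\cap Y_u|=\operatorname{rank}H_{Y_u}$ for every level set $Y_u=\{i:y_i>u\}$. By the Cauchy–Binet formula, for a constant $c_H$ depending only on $H$,
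$$\begin{aligned}\Phi(y)-c_H&\ge\sum_{i\in B}y_i-\langle\ell,y\rangle\\&=\int_{\min y}^{\max y}\big(\operatorname{rank}H_{Y_u}-\ell(Y_u)\big)\,du\ \ge\ \gamma(\max y-\min y).\end{aligned}$$
So $\Phi$ attains its minimum. At a minimizer, the equation $\partial\Phi/\partial y_i=0$ says that the column space of $\operatorname{diag}(e^{y_i/2})H$ has $i$th leverage $\ell_i$. Diagonal scaling preserves supports, so this space is the required $\mathcal V$.

If the common value equals $1/k$, then $\mathcal W$ occupies exactly $kr_0$ coordinates. At least $k(r-r_0)$ coordinates remain. Apply the first case to the zero subspace on these coordinates, with target dimension $r-r_0$, and take the direct sum with $\mathcal W$. ∎

*Proof of Theorem 1.* Let $q=n/d$, and let $\pi_i$ be the probability that $X_n$ contains a given set of size $i$. For $i\le n$ we have $\pi_i=\prod_{l=0}^{i-1}\frac{n-l}{d-l}$, and otherwise $\pi_i=0$. Therefore $\pi_i\le q^i$ and $\pi_{i+i'}\le\pi_i\pi_{i'}$. Since $n\ge4a$, we also have $\pi_i\ge(q/2)^i$ for $i\le2a$.

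By Lemmas 1 and 2, it suffices to analyze disjoint copies of one component with $t\varepsilon\le c$ that use at most $d$ coordinates and at most $r$ dimensions. We use the inequality $\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2$.

*The first term.* Take $g=\min\{r,\lfloor d/m\rfloor\}$ copies of $\Gamma(1,1)$. Since $d\ge m$ and $d>ar\ge mr/2$, we have $g\ge\max\{1,\lfloor r/2\rfloor\}\ge r/3$. Let $Z$ count the copies contained in $X_n$, and let $\zeta=\mathbb EZ=g\pi_m$. Then $\mathbb EZ^2\le\zeta+\zeta^2$, so
$$F(n)\ge\frac{\zeta}{1+\zeta},\qquad \zeta\ge\frac r3\Big(\frac q2\Big)^m\ge r\Big(\frac q{60}\Big)^m.\tag{3}$$
If $r=1$, then $L=1$ and the first term of $\Psi(q/60)$ is the larger one, so we are done.

*The second term.* Let $r\ge2$, so that $L\ge2$. Put $t=\lfloor L\rfloor-1$. Then $t\ge L/3$, $t+1\le r$ and $t\le k/\varepsilon-1=a/\varepsilon$. Take $g=\lfloor r/(t+1)\rfloor$ copies of $\Gamma(t,a)$. They use at most $ar<d$ coordinates and at most $r$ dimensions.

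Let $Z$ count the pairs of groups that belong to the same copy and are both contained in $X_n$. Since $g\ge r/(2(t+1))$,
$$\zeta=\mathbb EZ=g\binom{t+1}2\pi_{2a}\ge\frac{rt}4\Big(\frac q2\Big)^{2a}.$$
Each pair shares a group with $2(t-1)$ other pairs. Hence $\mathbb EZ^2\le\zeta+2t\pi_a\zeta+\zeta^2$. Moreover, $t\pi_a\le\sqrt{rt}\,q^a\le2^{a+1}\sqrt\zeta$. Using $x\le\frac14+x^2$, we obtain
$$\begin{aligned}\frac1{F(n)}&\le1+\frac1\zeta+\frac{2^{a+2}}{\sqrt\zeta}\le\frac54+\frac{17\cdot4^a}{\zeta}\\&\le\frac54+\frac{204\cdot16^a}{rLq^{2a}}\le\frac54+\frac1{rL(q/60)^{2a}}.\end{aligned}$$
Together with (3), this gives $1/F(n)\le5/4+1/\psi$. The Gaussian argument of Section II completes the proof. ∎

### B. Proof of Theorem 2

We use four published facts. Here $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$, and $p$ is a polynomial of degree at most $D$.

- **Markov's inequality** [15]. We have $\|p'\|_\infty\le2D^2\|p\|_\infty$.
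- **Jackson's theorem** [15]. If $\varphi\in C^N[0,1]$ and $D\ge N$, some such $p$ satisfies
$$\|\varphi-p\|_\infty\le\frac{(\pi/4)^N\|\varphi^{(N)}\|_\infty}{(D+1)D\cdots(D-N+2)}.$$
For $D\ge2N$, this is at most $(2/D)^N\|\varphi^{(N)}\|_\infty$.
- **Bernstein's lemma** [16]. For complex $z$ with $|z|+|z-1|\le3$, we have $|p(z)|\le(3+\sqrt8)^D\|p\|_\infty$. In particular, $|p(z)|\le6^D\|p\|_\infty$ on the unit disc.
- **The Chernoff trace bound** [17, Lemmas 3.4 and 5.8]. For independent $r\times r$ random matrices $0\preceq Y_i\preceq I$ and $\theta>0$,
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_iY_i\Big)\le r\exp\Big((e^\theta-1)\Big\|\sum_i\mathbb EY_i\Big\|\Big).$$

From now on, $X$ contains each feature independently with probability $q$. Given its size, $X$ is uniform. So every event $\mathcal E$ preserved under taking supersets satisfies
$$\Pr\{X\in\mathcal E\}-\Pr\{|X|>n\}\le\Pr\{X_n\in\mathcal E\}\le\frac{\Pr\{X\in\mathcal E\}}{\Pr\{|X|\ge n\}}.\tag{4}$$

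For $0<\eta<1$ and an integer $J\ge1$, put $N=2J+1$ and define
$$\varphi(x)=\Big(\frac{\max\{0,\,x-1+\eta\}}{\eta}\Big)^{N+1},\qquad T(X)=\operatorname{tr}\varphi(P_{XX}),\qquad f(q)=\mathbb E\,T(X).$$
The function $\varphi$ is convex and nondecreasing. It vanishes on $[0,1-\eta]$, and $\varphi(1)=1$. Since $\varphi(0)=0$, we also have $T(X)=\operatorname{tr}\varphi(V_X^\top V_X)$.

**Lemma 3.** *For every $r$-dimensional $\mathcal V$, we have $\|f^{(J)}\|_\infty\le r(6N/\eta)^N$.*

*Proof.* Let $p$ have degree at most $D$. Then $\operatorname{tr}p(V_X^\top V_X)$ is a polynomial of degree at most $D$ in the indicators of the events $i\in X$. Its expectation $f_p(q)$ is therefore a polynomial in $q$ of degree at most $\min\{D,d\}$. Since $0\preceq V_X^\top V_X\preceq I_r$, we have $\|f_p\|_\infty\le r\|p\|_\infty$. Markov's inequality gives
$$\|f_p^{(J)}\|_\infty\le r(2D^2)^J\|p\|_\infty.$$

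We have $\|\varphi^{(N)}\|_\infty=(N+1)!\,\eta^{-N}\le(N/\eta)^N$. By Jackson's theorem, for each $l\ge0$ there is a polynomial $p_l$ of degree at most $2^{l+1}N$ with $\|\varphi-p_l\|_\infty\le(2^l\eta)^{-N}$. The same error bound holds for $p_{-1}=0$. Thus
$$\|p_l-p_{l-1}\|_\infty\le2(2/\eta)^N2^{-lN}\qquad(l\ge0).$$
The polynomials $f_{p_l}$ have degree at most $d$ and converge uniformly to $f$, so their derivatives converge as well. Telescoping and using $N=2J+1$,
$$\|f^{(J)}\|_\infty\le\sum_{l\ge0}r(8N^24^l)^J\cdot2(2/\eta)^N2^{-lN}=4r(8N^2)^J(2/\eta)^N\le r(6N/\eta)^N.\qquad∎$$

Call a set $S$ *weak* if $\lambda(S)>1-\eta$. For a weak set, let $z_S$ be a unit top eigenvector of $P_{SS}$, extended by zeros. Since $P_{SS}\succeq\lambda(S)z_Sz_S^\top$ on $S$,
$$\|Qz_S\|^2=1-\lambda(S)<\eta,\qquad z_S(i)^2\le\frac1{k(1-\eta)}.\tag{5}$$
For the rest of this subsection, take $\eta=1/(4k^2)$ and $J=2m$. Let $\mathcal S$ be the family of weak sets of size $a$.

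**Lemma 4.** *The sets in $\mathcal S$ are pairwise disjoint, and $|\mathcal S|\le2r$.*

*Proof.* Suppose that distinct $S,S'\in\mathcal S$ intersect, and let $\rho=\langle z_S,z_{S'}\rangle$. They share at most $a-1$ elements, so (5) gives
$$|\rho|\le\frac{a-1}{k(1-\eta)}\le\frac{1-1/k}{1-\eta}\le1-\frac1{2k}.$$
The vectors $x_\pm=(z_S\pm z_{S'})/\sqrt{2(1\pm\rho)}$ are orthonormal, and
$$\|Qx_+\|^2+\|Qx_-\|^2\le\frac{4\eta}{2(1-|\rho|)}\le\frac1k.$$
They are supported on at most $2a-1$ coordinates. So (2) gives $2-1/k\le(2a-1)/k$, contradicting $k>a$.

The vectors $z_S$ are therefore orthonormal, and (2) gives $(1-\eta)|\mathcal S|\le r$. ∎

Let $\mathcal S_X=\{S\in\mathcal S:S\subseteq X\}$. Let $\beta(X)$ be the maximum of $y^\top Py$ over unit vectors $y$ that are supported in $X$ and orthogonal to all $z_S$ with $S\in\mathcal S_X$. Set $\beta(X)=0$ if there is no such vector. The next lemma is where $k$ is rounded up.

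**Lemma 5.** *For an absolute constant $C_1$ and all $0<q<1$,*
$$\Pr\{\beta(X)\ge1-\eta/2\}\le r(C_1q)^m.$$

*Proof.* Define
$$R(X)=T(X)-\sum_{S\in\mathcal S_X}\varphi(\lambda(S)),\qquad h(q)=\mathbb E\,R(X).$$
By Jensen's inequality, $T(X)\ge\sum_i\varphi(x_i^\top Px_i)$ for every orthonormal basis $(x_i)$ of $\mathbb R^X$. Choose a basis containing the vectors $z_S$ with $S\in\mathcal S_X$ and, if there is one, a maximizer for $\beta(X)$. This shows
$$R(X)\ge\varphi(\beta(X))\ge0.\tag{6}$$
We establish three properties of the polynomial $h$.

First, $h$ is divisible by $q^m$. If $|X|<a$, then $\lambda(X)<1-1/k<1-\eta$. If $|X|=a$, every eigenvalue of $P_{XX}$ other than the largest is at most $a/(2k)<1-\eta$. In both cases $R(X)=0$, so only sets of size at least $m$ contribute to $h$.

Second, we have a crude bound on $h$. Note that $\varphi(x)\le\exp(\theta k(x-1+\eta))$ on $[0,1]$. Let $v_i^\top$ be the $i$th row of $V$. Apply the Chernoff trace bound with $Y_i=k\mathbf 1\{i\in X\}v_iv_i^\top$ and $\theta=\ln(1/q)$. Since $\sum_i\mathbb EY_i=kqI$,
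$$0\le h(q)\le f(q)\le re^kq^{k(1-\eta)}\le re^mq^{m-2}.\tag{7}$$

Third, $h-f$ is a constant multiple of $q^a$, so $h^{(2m)}=f^{(2m)}$. Here $N\le5m$ and $6N/\eta\le120m^3$. With $q_0=(120m^3)^{-5}$, Lemma 3 gives $\|h^{(2m)}\|_\infty\le rq_0^{-m}$.

Now let $p$ be the Taylor polynomial of $h$ at zero of order $2m-1$. On $[0,q_0]$, the third property and (7) give
$$|h(q)-p(q)|\le rq_0^{-m}q^{2m}\le rq^m,\qquad|p(q)|\le2re^mq_0^{m-2}.$$
By Bernstein's lemma, $|p(z)|\le2r(36e)^mq_0^{m-2}$ for $|z|\le q_0$. By the first property, $p(z)/z^m$ is a polynomial. The maximum principle then gives $|p(q)|\le2r(36e)^mq_0^{-2}q^m$ on $[0,q_0]$. Consequently,
$$h(q)\le3r(36e)^mq_0^{-2}q^m.$$
For $q>q_0$, the same inequality follows directly from (7).

By (6), the probability in the lemma is at most $h(q)/\varphi(1-\eta/2)=2^{4m+2}h(q)$. Since $q_0^{-2}$ is a fixed polynomial in $m$, this is at most $r(C_1q)^m$ for an absolute $C_1$. ∎

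It remains to control the directions $z_S$, which produce the second term of $\Psi$.

*Proof of Theorem 2.* The cases $n=0$ and $n=d$ are trivial, so let $q=n/d\in(0,1)$. For $S\in\mathcal S$, (2) gives $\|Qz_S\|^2\ge1-a/k=\varepsilon/k$. Put $u_S=Qz_S/\|Qz_S\|$, and define
$$E_1=\sum_{\substack{S,S'\in\mathcal S_X\\S\ne S'}}\langle u_S,u_{S'}\rangle^2,\qquad E_2=\sum_{S\in\mathcal S_X}\ \sum_{i\in X\setminus S}u_S(i)^2,$$
where the first sum is over ordered pairs.

Fix $S\in\mathcal S$. Since $Qu_S=u_S$, Bessel's inequality gives
$$\sum_{S'\in\mathcal S}\langle u_S,u_{S'}\rangle^2=\sum_{S'\in\mathcal S}\frac{\langle u_S,z_{S'}\rangle^2}{\|Qz_{S'}\|^2}\le\frac k\varepsilon.$$
This sum is also at most $|\mathcal S|\le2r$, and hence at most $2L$. By Lemma 4, it follows that $\mathbb EE_1\le4rLq^{2a}$ and $\mathbb EE_2\le2rq^m$. With Lemma 5, the inequalities
$$\beta(X)<1-\eta/2,\qquad E_1\le1/4,\qquad E_2\le\eta/16\tag{8}$$
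all hold except with probability at most
$$r(C_1q)^m+16rLq^{2a}+128k^2rq^m.\tag{9}$$

Assume (8), and let $x$ be supported in $X$. Write $x=\sum_{S\in\mathcal S_X}c_Sz_S+y$, where $y$ is supported in $X$ and orthogonal to these $z_S$. Put $\gamma_S=c_S\|Qz_S\|$ and $v=\sum_{S\in\mathcal S_X}\gamma_Su_S$, so that $Qx=v+Qy$. The first two inequalities in (8) give
$$\|Qy\|^2\ge\frac\eta2\|y\|^2,\qquad\|v\|^2\ge(1-\sqrt{E_1})\|\gamma\|^2\ge\frac12\|\gamma\|^2.$$
The restriction of $u_S$ to $S$ is a multiple of $z_S$, which is orthogonal to $y$. Only coordinates in $X\setminus S$ therefore contribute to $\langle u_S,y\rangle$. Hence
$$2|\langle v,Qy\rangle|=2|\langle v,y\rangle|\le2\sqrt{E_2}\,\|\gamma\|\|y\|\le\frac14\|\gamma\|^2+\frac\eta4\|y\|^2.$$
Combining these estimates,
$$\|Qx\|^2\ge\frac14\|\gamma\|^2+\frac\eta4\|y\|^2\ge\frac{\varepsilon}{4k}\sum_Sc_S^2+\frac{\|y\|^2}{16k^2}\ge\frac\varepsilon{16k^2}\|x\|^2.$$
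Thus $1-\lambda(X)\ge\varepsilon/(16k^2)$, except with probability at most (9).

The event that this inequality fails is preserved under taking supersets. Also, $\Pr\{|X|\ge n\}\ge1/2$, because an integer mean of a binomial variable is a median [18]. By (4), the failure probability for $X_n$ is at most twice (9). Since $k\le m$, this is at most $\Psi(Cq)$ for an absolute $C$. Equation (1) completes the proof. ∎

### C. Proof of Corollary 1

Let $q^*$ be the minimum in the statement, so that $\Psi(q^*)=\delta$. We have $F(a)=0$, and Theorem 2 gives $F(n)\le\delta$ for $n\le dq^*/C$. Therefore
$$n^*\ge\max\{a,\lfloor dq^*/C\rfloor\}\ge\frac13\Big(a+\frac{dq^*}C\Big).$$

For the converse, let $n=\lceil4a+120dq^*\rceil$. If $n>d$, then $n^*<n$ trivially. Otherwise, Theorem 1 applies with $\psi\ge\Psi(2q^*)\ge4\delta$. It gives $F(n)\ge4\delta/(1+5\delta)>\delta$, so again $n^*<n$. In both cases, $n^*\le4a+120dq^*$. ∎

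### D. Proof of Theorem 3

Here $k$ is fixed and $\eta$ is a small free parameter. We first count the weak sets of size $m$.

**Lemma 6.** *There are $K,\eta_0>0$, depending only on $k$, such that for $\eta\le\eta_0$ every $\mu$-incoherent $r$-dimensional space has at most*
$$\omega\min\Big\{\frac r{1-K\eta},\ \frac{dj}{aj+1}\Big\}$$
*weak sets of size $m$.*

*Proof.* All weak sets in this proof have size $m$. For small $\eta$, (5) shows that every $i$ in a weak set $S$ satisfies
$$z_S(i)^2\ge1-\frac a{k(1-\eta)}\ge\frac\varepsilon{2k}.$$
Given weak sets $S_1,\dots,S_t$, write $U_l=S_1\cup\dots\cup S_l$ and $U_0=\emptyset$. Call the sequence a *chain* if each $S_l$ with $l\ge2$ meets $U_{l-1}$ but is not contained in it. Every chain has $|U_t|\le at+1$. Equality holds exactly when each of these intersections is a single element.

Consider a chain with $t\le j+1$, and choose $i_l\in S_l\setminus U_{l-1}$ for each $l$. Rows $i_1,\dots,i_t$ of $[z_{S_1},\dots,z_{S_t}]$ form a triangular matrix. Its entries have absolute value at most one, and its diagonal entries have absolute value at least $\sqrt{\varepsilon/(2k)}$. Its least singular value is therefore at least some $\sigma>0$ depending only on $k$.

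It follows that the vectors $z_{S_l}$ span a $t$-dimensional space. By (5), on this space
$$\|Qx\|^2\le K\eta\|x\|^2,\qquad K=(j+1)/\sigma^2.\tag{10}$$
Now (2) gives
$$|U_t|\ge kt(1-K\eta)=at+t(\varepsilon-kK\eta).$$
Since $(j+1)\varepsilon>1$, we can choose $\eta_0$ so that $(j+1)(\varepsilon-kK\eta_0)>1$. Then no chain has length $j+1$, and hence none is longer. Moreover, every chain has $|U_t|>at$. So $|U_t|=at+1$, and each set after the first meets the preceding union in exactly one element.

View the weak sets as the edges of a hypergraph, ignoring isolated vertices. In a connected component, a maximal chain $S_1,\dots,S_t$ covers all vertices. The component thus has $at+1$ vertices, with $t\le j$. We claim that it has at most $\omega t$ edges.

If $a=1$, it has at most $\binom{t+1}2\le\omega t$ edges. If $a\ge2$, suppose that it has an edge $S$ other than $S_1,\dots,S_t$. Let $l$ be the first index with $|S\cap U_l|\ge2$. Then $S\subseteq U_l$, since otherwise $S_1,\dots,S_l,S$ would be a chain with an intersection of size at least two. By the choice of $l$, we get $|S\cap S_l|\ge m-1\ge2$. But then $S_l,S$ is a chain with such an intersection. This contradiction proves the claim.

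Finally, let $t_1,t_2,\dots$ be the lengths of the chosen chains in the different components. The spaces in (10) have disjoint supports, so (2) gives $(1-K\eta)\sum_it_i\le r$. Also, $\sum_i(at_i+1)\le d$ and $t_i\le j$ give $\sum_it_i\le dj/(aj+1)$. The number of edges is at most $\omega\sum_it_i$. ∎

*Proof of Theorem 3.* The hypotheses imply $n\to\infty$ and $n/d\to0$. Fix $\gamma\in(0,1)$.

*Upper bound.* Fix $\eta\le\min\{\eta_0,\varepsilon/k\}$, take $J=m+1$, and let $q=(1+\gamma)n/d$. If $|S|\le a$, then $\lambda(S)\le a/k\le1-\eta$, so $T(S)=0$. If $|S|=m$, the second eigenvalue of $P_{SS}$ is at most $m/(2k)\le a/k$. Hence $T(S)\le\mathbf 1\{S\text{ is weak}\}$.

The Taylor coefficients of $f$ at zero therefore vanish below order $m$, and the coefficient of $q^m$ is $\sum_{|S|=m}T(S)$. Lemmas 3 and 6 give, uniformly in $\mathcal V$,
$$f(q)\le\frac{\alpha+o(1)}{1-K\eta}\,rq^m+O_{k,\eta}(rq^{m+1})=\frac{(1+\gamma)^m\alpha\tau}{1-K\eta}+o(1).$$

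Let $\mathcal A_i$ be the event that some $x\in\mathcal V$ with $x(i)\ne0$ is supported in $X\cap\{1,\dots,i\}$. These events are increasing in $X$, and each has probability at most $q$.

The number of events $\mathcal A_i$ that occur equals the dimension of $\{x\in\mathcal V:\operatorname{supp}x\subseteq X\}$. This is the multiplicity of the eigenvalue one of $P_{XX}$, so it is at most $T(X)$. By Harris's inequality [19], decreasing events of independent variables are positively correlated. Hence
$$\Pr\{X\text{ is not fatal}\}\ge\prod_i\big(1-\Pr\mathcal A_i\big)\ge\exp\Big(-\frac{f(q)}{1-q}\Big).$$
Since $\Pr\{|X|\ge n\}\to1$, we may apply (4) and then let $\gamma,\eta\to0$. This gives $\limsup F(n)\le1-e^{-\alpha\tau}$.

*Lower bound.* Take $g=\lfloor\min\{r/j,\ d/(aj+1)\}\rfloor$ disjoint copies of $\Gamma(j,1)$. Since $j\varepsilon\le1$, Lemmas 1 and 2 give a $\mu$-incoherent $r$-dimensional space that retains their fatal sets.

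Each copy has at least $\omega j$ fatal sets of size $m$. For $a\ge2$ these are the sets $B_0\cup B_l$, and for $a=1$ they are all pairs of its $j+1$ coordinates.

Let $q=(1-\gamma)n/d$. For each copy, $X$ contains one of these sets with probability $(1+o(1))\omega jq^m$, independently across copies. Since $g\omega j=(\alpha+o(1))r$,
$$\Pr\{X\text{ is fatal}\}\ge1-e^{-(1-\gamma)^m\alpha\tau}-o(1).$$
Now $\Pr\{|X|>n\}\to0$. Applying (4) and letting $\gamma\to0$ gives $\liminf F(n)\ge1-e^{-\alpha\tau}$. ∎
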